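# Foraging Thresholds for Lizards: A Short Proof That a Simple Learning Algorithm Converges

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Roughgarden proposed a rule by which a lizard can learn how far from its perch to chase prey. Goldberg, Hart and Wilson proved that, when prey arrive by a homogeneous Poisson process, the learned distance converges almost surely to the one that minimizes the average time per prey. This paper gives a short proof of their theorem. The cubes of the times at which the lizard returns to its perch satisfy an exact linear recurrence with independent coefficients. Solving it reduces the theorem to the strong law of large numbers and the convergence of one series of independent terms. The solution also shows that, for every $\gamma<1/2$, the error at time $t$ is almost surely $O(t^{-\gamma})$.

## 1. Introduction

An anole hunts by watching the ground from a perch and running out to prey that land close enough. The largest distance that it will run is its *foraging threshold*. A small threshold wastes time in waiting, and a large one wastes time in running. In Roughgarden's model [8], a single threshold $X^*$ minimizes the average time per prey.

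The value of $X^*$ depends on the abundance of prey and on the lizard's speed. Roughgarden suggested that the lizard could find it by experience, chasing a prey exactly when the chase would lower its average time per prey so far. Simulations supported this suggestion [8, 9], and Menczer, Hart and Littman [6] showed that $X^*$ is the only possible limit.

Goldberg, Hart and Wilson [3] proved that the threshold converges to $X^*$ with probability one. Theirs is the only earlier proof for this model that we know. It bounds the expectation of a weighted fourth power of the error. This takes five lemmas, including a computer algebra expansion, a case analysis of a polynomial of degree six, and a passage from infinitesimal time steps to capture times.

Related rules have been studied in renewal optimization. McNamara [5] proved convergence for a policy that uses the observed reward rate to control the next renewal cycle, and Neely [7] analyzed a projected Robbins–Monro update. These policies revise their estimate once per cycle, whereas the lizard's threshold keeps moving while it waits. We use neither result.

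Our proof rests on the observation that the lizard's process can be solved explicitly. No potential function or preliminary bound on the threshold is then needed. The device behind the solution has a precedent in congestion control. Dumas, Guillemin and Robert [1] and Guillemin, Robert and Zwart [4] study a quantity that grows linearly and is cut multiplicatively at random times, and they use the fact that its square, sampled at those times, obeys a linear recurrence. We apply the same idea to the lizard, for which the right power is the cube and the coefficients vary with the number of prey caught.

## 2. Formulation of the Model

The model is that of [3]. The perch is at the apex of a wedge of angle $\theta$, in which prey appear according to a Poisson process in space and time with constant intensity $a>0$. Prey within distance $x$ therefore appear at rate $\alpha x^2$, where $\alpha=\theta a/2$. The lizard runs at speed $v>0$, so a round trip to a prey at distance $d$ takes time $2d/v$. Every chase succeeds. Prey that appear during a chase are lost, as are prey that the lizard declines.

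Let $n_t$ be the number of prey caught by time $t$, where a prey is counted when the lizard gets back to its perch. A waiting lizard chases a prey that appears at time $t$ and distance $d$ exactly when $(t+2d/v)/(n_t+1)<t/n_t$. Equivalently, $d$ must be less than the threshold

$$X_t=\frac{vt}{2n_t}.$$

The lizard begins on its perch with one prey counted and with the clock at some value $R_1\ge 0$. The initial threshold $vR_1/2$ is thus arbitrary, and may be zero.

With a fixed threshold $x$, the mean wait would be $1/(\alpha x^2)$ and the mean round trip would be $4x/(3v)$. Their sum is smallest at

$$X^*=\left(\frac{3v}{2\alpha}\right)^{1/3}.$$

From now on we measure distance in units of $X^*$ and time in units of $2X^*/v$. In these units,

$$X^*=1,\qquad v=2,\qquad \alpha=3,\qquad X_t=t/n_t,$$

and a round trip to distance $d$ takes time $d$.

For $n\ge2$, let $R_n$ be the time at which the lizard returns with its $n$th prey. For $n\ge1$, let $S_n$ be the first time after $R_n$ at which a prey appears within the threshold, and let $D_n$ be the distance to that prey. Then $R_{n+1}=S_n+D_n$.

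## 3. Overview

The threshold at time $R_n$ is $R_n/n$, so our aim is to show that $R_n/n\to1$. Each cycle consists of a wait and a chase. The wait adds an exponential random variable to the cube of the clock reading. The chase multiplies the clock reading by an independent factor. Both operations are linear in the cube.

Lemma 1 solves the resulting recurrence, expressing $(R_n/n)^3$ through a weighted sum of independent exponential variables. Lemma 2 shows that the weights converge to a positive limit. In Theorem 1 this limit cancels, and the strong law of large numbers gives the result. Corollary 1, which the theorem does not need, reads off a rate from the same formula. The textbook facts about sums that we use are stated in the appendix.

## 4. Technical Results

For $n\ge1$, define

$$Z_n=\frac{S_n^3-R_n^3}{n^2},\qquad U_n=\frac{D_n}{S_n/n},\qquad A_n=n^2\prod_{k=1}^{n-1}\left(1+\frac{U_k}{k}\right)^{-3}.$$

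Thus $U_n$ is the distance to the prey as a fraction of the current threshold.

**Lemma 1:** *The variables $Z_1,U_1,Z_2,U_2,\ldots$ are independent. Each $Z_n$ is exponential with mean $1$, and each $U_n$ has density $2u$ on $[0,1]$. For every $n\ge1$,*

$$A_n\left(\frac{R_n}{n}\right)^3=\frac1n\left(R_1^3+\sum_{k=1}^{n-1}A_kZ_k\right).\tag{1}$$

**Proof:** Condition on the history up to the stopping time $R_n$. Later arrivals still form a Poisson process with the original intensity. Until one of them is chased, the threshold at time $t$ is $t/n$, so prey appear within it at rate $3t^2/n^2$. For $s\ge R_n$, the conditional probability that $S_n>s$ is therefore

$$\exp\left(-\int_{R_n}^{s}\frac{3t^2}{n^2}\,dt\right)=\exp\left(-\frac{s^3-R_n^3}{n^2}\right).$$

Hence $S_n$ is almost surely finite, and $Z_n$ is conditionally exponential with mean $1$. Given $S_n$ as well, the prey is uniformly distributed in the sector of radius $S_n/n$, so $U_n\le u$ with conditional probability $u^2$ for $0\le u\le1$. Each variable in the list thus has the stated law conditionally on all of its predecessors, which proves independence.

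By definition, $R_{n+1}=(1+U_n/n)S_n$ and $S_n^3=R_n^3+n^2Z_n$, so

$$R_{n+1}^3=\left(1+\frac{U_n}{n}\right)^3\left(R_n^3+n^2Z_n\right).$$

Multiplying by $A_{n+1}/(n+1)^2$ gives

$$\frac{A_{n+1}R_{n+1}^3}{(n+1)^2}=\frac{A_nR_n^3}{n^2}+A_nZ_n.$$

Since $A_1=1$, telescoping and dividing by $n$ gives Equation 1. ∎

**Lemma 2:** *Almost surely, $A_n$ converges to a random limit $A$ with $0<A<\infty$.*

**Proof:** Let $\xi_n=\log A_{n+1}-\log A_n$. Since $|\log(1+x)-x|\le x^2/2$ for $x\ge0$,

$$\xi_n=2\log\left(1+\frac1n\right)-3\log\left(1+\frac{U_n}{n}\right)=\frac{2-3U_n}{n}+O(n^{-2}),\tag{2}$$

with an absolute constant in the error term. The mean of $U_n$ is $2/3$. The terms $(2-3U_n)/n$ are therefore independent, with mean zero and variance at most $4/n^2$. By Kolmogorov's convergence criterion, their sum converges almost surely. The error terms are absolutely summable, so $\log A_n$ almost surely has a finite limit. ∎

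**Theorem 1 (Goldberg, Hart and Wilson [3]):** *In the model of Section 2, for every initial threshold, $X_t$ tends to $X^*$ almost surely as $t\to\infty$.*

**Proof:** By Lemma 2 and the strong law of large numbers, almost surely $A_n\to A\in(0,\infty)$ and $\frac1n\sum_{k<n}Z_k\to1$. Fix an outcome for which both hold. For any $\varepsilon>0$, we have $|A_k-A|\le\varepsilon$ for all but finitely many $k$. Since $Z_k\ge0$, it follows that

$$\limsup_{n\to\infty}\frac1n\sum_{k<n}|A_k-A|\,Z_k\le\varepsilon.$$

The right side of Equation 1 therefore tends to $A$. Dividing by $A_n$ gives $R_n/n\to1$.

In particular $R_n\to\infty$, so every $t\ge R_1$ lies in some interval $[R_n,R_{n+1})$, and $n\to\infty$ as $t\to\infty$. On this interval $X_t=t/n$, so

$$\frac{R_n}{n}\le X_t\le\frac{R_{n+1}}{n}.\tag{3}$$

Both bounds tend to $1=X^*$. ∎

The proof in [3] also shows that the error after $n$ captures is eventually at most $n^{-1/33}$. Equation 1 gives a stronger estimate.

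**Corollary 1:** *In the same model, fix $0<\gamma<1/2$. Almost surely, $|X_t-X^*|=O(n_t^{-\gamma})=O(t^{-\gamma})$, where the implied constants are random.*

**Proof:** Since $\sum n^{2\gamma-2}<\infty$, Kolmogorov's criterion and Equation 2 show that $\sum n^{\gamma}\xi_n$ and $\sum n^{\gamma-1}(Z_n-1)$ converge almost surely. For the first series, summation by parts gives

$$|\log A-\log A_n|=\Big|\sum_{k\ge n}\xi_k\Big|\le n^{-\gamma}\sup_{m\ge n}\Big|\sum_{k=n}^{m}k^\gamma\xi_k\Big|,$$

so $A_n=A+O(n^{-\gamma})$. For the second, Kronecker's lemma gives $\sum_{k<n}Z_k=n+o(n^{1-\gamma})$. Another summation by parts then gives $\sum_{k<n}k^{-\gamma}Z_k=O(n^{1-\gamma})$.

Together, these estimates show that the right side of Equation 1 is $A+O(n^{-\gamma})$, so $R_n/n=1+O(n^{-\gamma})$. The claim follows from Equation 3 and the fact that $t/n_t\to1$. ∎

## 5. Discussion

Equation 1 shows how the lizard forgets its past. The initial threshold enters only through the term $R_1^3/n$. The early chases affect the random limit $A$, but that limit appears on both sides and cancels.

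The proof depends on the geometry only through the exponent in the rate $\alpha x^2$. Suppose instead that Poisson prey appear within distance $x$ at rate $\alpha x^p$ for some $p>0$. For example, $p=1$ describes a lizard watching a branch. Choose units in which $v=2$ and $\alpha=p+1$, so that the optimal fixed threshold is again $1$. In Lemmas 1 and 2, replace squares by $p$th powers and cubes by $(p+1)$st powers. Then $U_n$ has distribution function $u^p$, and the main term in Equation 2 becomes $(p-(p+1)U_n)/n$, which still has mean zero. The proof of Theorem 1 is otherwise unchanged.

The exact solution does use this power law. We make no claim about other spatial distributions of prey, or about Roughgarden's models with unequal energy costs or escaping prey, which [3] also leaves untreated.

## Appendix

We use the following standard facts, which can be found in Sections 2.4 and 2.5 of [2]. The third is needed only for Corollary 1.

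*Strong law of large numbers.* If $Y_1,Y_2,\ldots$ are independent, identically distributed and integrable, with mean $\mu$, then $\frac1n\sum_{k\le n}Y_k\to\mu$ almost surely.

*Kolmogorov's convergence criterion.* If $Y_1,Y_2,\ldots$ are independent with mean zero and $\sum_n\operatorname{Var}(Y_n)<\infty$, then $\sum_nY_n$ converges almost surely.

*Kronecker's lemma.* If the positive numbers $b_n$ increase to infinity and the real series $\sum_n y_n/b_n$ converges, then $\sum_{k\le n}y_k=o(b_n)$.
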